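# The Cost of Prudence in Language Identification up to Finite Variants

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many Turing jumps are needed to make a language learner 'prudent' when its grammars may contain finitely many errors.

A machine **TxtBc**$^*$-identifies a language $L$ if, on every listing of $L$, all but finitely many of its conjectures generate finite variants of $L$. Conjectures are arbitrary programs. A learner is *prudent* if it identifies every language that it ever conjectures. For error-free grammars prudence costs nothing: this was shown by Fulk for explanatory identification, by Kurtz and Royer for behaviorally correct identification, and by Jain and Sharma for vacillatory identification.

For **TxtBc**$^*$ the worst-case cost depends on the place of the target languages in the Chomsky hierarchy. Every identifiable class of regular languages has a prudent machine. For classes of context-free, context-sensitive or recursive languages, a prudent learner needs exactly three jumps. For classes of arbitrary recursively enumerable languages it needs exactly four. The lower bounds already apply to enumerating the learner's stock of grammars, even if the choice among them is noncomputable. An oracle $A$ can enumerate such a stock for every identifiable class if and only if $A\oplus\emptyset''$ computes the third, respectively the fourth, jump.

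## 1 Introduction

In Gold's model [Gol67], a learner reads a text, which is a listing of the sentences of a language, and responds with a sequence of grammars. Success may mean settling on one correct grammar (**TxtEx**), vacillating among finitely many correct grammars (**TxtFex**), or eventually emitting only correct grammars (**TxtBc**). A child need not acquire exactly the language of its parents. Each criterion has therefore also been studied in a form that tolerates finitely many errors, or *anomalies* [OW82, CL82, Cas99]. The most liberal of these forms is **TxtBc**$^*$.

In a 'prestorage model' of acquisition, the learner has a list of grammars for learnable languages, and learning consists of choosing from the list. Osherson, Stob and Weinstein [OSW82] captured this by calling a learner *prudent* when it can learn every language that it conjectures. Fulk [Ful90] proved that prudence does not restrict **TxtEx**. Kurtz and Royer [KR88] proved the same for **TxtBc**, and Jain and Sharma [JS95] for **TxtFex**. (Our account of [KR88] follows [JS95].) Later, Jain, Stephan and Ye [JSY09] showed that a prudent **TxtBc**-learner can be obtained effectively. In all these results, an algorithm both generates the list and chooses from it.

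We ask how much of this survives for **TxtBc**$^*$. The table gives the least $n$ such that every **TxtBc**$^*$-identifiable class of the given kind has a prudent learner recursive in $\emptyset^{(n)}$.

| Languages in the class | Least $n$ |
|---|---|
| regular | 0 |
| context-free, context-sensitive, or recursive | 3 |
| recursively enumerable | 4 |

Only the target languages are restricted here. Conjectures are arbitrary programs, and a class need not have an effective listing.

The difficulty lies in the list itself. Call a set of grammars a *store* for a class if some learner, computable or not, uses only these grammars and identifies both the class and all the stored languages. We show that every class in **TxtBc**$^*$ has a store enumerable with oracle $A$ if and only if
$$\emptyset^{(4)}\le_T A\oplus\emptyset''.$$
For context-free, context-sensitive or recursive languages the same holds with $\emptyset'''$ in place of $\emptyset^{(4)}$. Thus an ordinary machine can learn a class of context-free languages that no prestorage model with an effective list can learn, whatever its method of selection. In contrast, a class that a machine learns with a fixed bound on anomalies, or with finitely many final grammars, always has a recursively enumerable store.

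Identification with anomalies has been characterized for uniformly recursive classes [BCJ99, LGZ05]. The listing of such a class already supplies a store, so our lower bounds have no counterpart there. Beros [Ber14] studies a different arithmetical question, the complexity of deciding whether a uniformly recursively enumerable class is learnable. Our lower bounds use a theorem of Hartmanis [Har67] and a theorem of Ianovski, Miller, Ng and Nies [IMNN14].

Section 2 fixes the terminology. Section 3 contains the results and their proofs.

## 2 Preliminaries

### 2.1 Notation

For recursion theory we follow [Soa87]. The set $N$ of natural numbers is identified with $\{\mathtt 0,\mathtt 1\}^*$ in length-lexicographic order. We put $[0,n]=\{0,\dots,n\}$ and $\max(\emptyset)=0$.

$W_i$ is the recursively enumerable (r.e.) language with grammar $i$ in a fixed acceptable numbering, and $W_{i,s}$ is the finite part enumerated in $s$ steps. Grammars never have access to an oracle. $\mathcal{REG}$, $\mathcal{CF}$, $\mathcal{REC}$ and $\mathcal E$ are the families of regular, context-free, recursive and r.e. languages.

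For $a\in N$, $X=^aY$ means that $X$ and $Y$ differ in at most $a$ elements. $X=^*Y$ means that they differ in finitely many, and $X\subseteq^*Y$ means that $X-Y$ is finite.

We use the following standard facts.

- A relation is $\Sigma_{k+1}$ iff it is r.e. in $\emptyset^{(k)}$.
- '$W_i$ is infinite' and '$W_i\subseteq W_j$' are $\Pi_2$.
- '$W_i\subseteq^*W_j$' and '$W_i$ is recursive' are $\Sigma_3$.
- Every $\Pi_2$ predicate of $x$ has the form '$W_{q(x)}$ is infinite', with $q$ recursive. Hence every $\Sigma_3$ predicate has the form '$W_{q(x,u)}$ is infinite for some $u$'.

### 2.2 Learners and Texts

SEQ is the set of finite sequences from $N\cup\{\#\}$. For $\sigma\in\mathrm{SEQ}$, $|\sigma|$ is its length and $\mathrm{content}(\sigma)$ is the set of numbers in it. We say that $\sigma$ is *over* $L$ if $\mathrm{content}(\sigma)\subseteq L$, and write $\tau\supseteq\sigma$ if $\tau$ extends $\sigma$. Sequences are coded by numbers, and $\sigma\le n$ refers to the code.

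**Definition 1** A *text* for $L$ is an infinite sequence $T$ from $N\cup\{\#\}$ in which exactly the members of $L$ occur as numbers. $T[n]$ is its initial segment of length $n$.

**Definition 2** A *learner* is any function $\mathbf S:\mathrm{SEQ}\to N$. A *machine* is a recursive learner.

### 2.3 Identification Criteria

**Definition 3** [Gol67, OW82, CL82, Cas99] Let $a\in N\cup\{*\}$.

(a) $\mathbf S$ $\mathbf{TxtBc}^a$-*identifies* $L$ if, for every text $T$ for $L$, we have $W_{\mathbf S(T[n])}=^aL$ for all but finitely many $n$.

(b) $\mathbf S$ $\mathbf{TxtFex}^*_*$-*identifies* $L$ if it $\mathbf{TxtBc}^*$-identifies $L$ and emits only finitely many distinct grammars on each text for $L$.

(c) $\mathbf S$ $\mathbf{TxtEx}^*$-*identifies* $L$ if it $\mathbf{TxtBc}^*$-identifies $L$ and its output is eventually constant on each text for $L$.

A learner identifies a class if it identifies each member. The name of a criterion also denotes the collection of classes $\mathcal L\subseteq\mathcal E$ that some *machine* identifies under that criterion.

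## 3 Prudence and Anomalous Language Learning

**Definition 4** (Based on [OSW82]) Let $\mathbf I$ be a criterion. A learner $\mathbf S$ is $\mathbf I$-*prudent* if it $\mathbf I$-identifies $W_{\mathbf S(\sigma)}$ for every $\sigma$.

For criteria without anomalies this is equivalent to the definition in [JS95]. In the next theorem the final grammars must be exactly correct, and $b$ bounds their number.

**Theorem 1** [Ful90, KR88, JS95] *Let $\mathbf I$ be $\mathbf{TxtEx}$, $\mathbf{TxtBc}$ or $\mathbf{TxtFex}_b$. Every class in $\mathbf I$ is $\mathbf I$-identified by an $\mathbf I$-prudent machine.*

We separate the list of a prestorage model from its method of selection.

**Definition 5** A set $G\subseteq N$ is a *store* for $\mathcal L$ if some learner with values in $G$ $\mathbf{TxtBc}^*$-identifies $\mathcal L\cup\{W_g:g\in G\}$. Such a learner is a *selector*. The store is *exact* if $\mathcal L\subseteq\{W_g:g\in G\}$.

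Every selector is $\mathbf{TxtBc}^*$-prudent. Conversely, if an $A$-recursive learner identifies $\mathcal L$ prudently under any criterion of Definition 3, then its range is an $A$-r.e. store for $\mathcal L$.

We need the usual locking sequence lemma.

**Lemma 1** (Based on [BB75, OW82, Cas99]) *If $\mathbf S$ $\mathbf{TxtBc}^a$-identifies $L$, there is a $\sigma$ over $L$ such that $W_{\mathbf S(\tau)}=^aL$ for all $\tau\supseteq\sigma$ over $L$. If $\mathbf S$ $\mathbf{TxtFex}^*_*$-identifies $L$, then, with $a=*$, we may also require that $\mathbf S$ take only finitely many values on these $\tau$.*

Proof. Suppose no such $\sigma$ exists. Build a text for $L$ by alternating two moves: append the next symbol of a fixed text for $L$, then extend over $L$ to a sequence whose conjecture is not $=^aL$. The learner fails on this text.

For the second statement, start from a $\sigma$ given by the first. If none of its extensions over $L$ works, the same alternation yields a text with infinitely many distinct conjectures. ∎ (Lemma 1)

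### 3.1 Lower Bounds

Let $C_e=\mathtt 0^e\mathtt 1\{\mathtt 0,\mathtt 1\}^*$. These sets are regular and pairwise disjoint. The next lemma forces a store to reveal where a sequence of r.e. sets converges modulo finite sets.

**Lemma 2** *Let $X_{e,t}$ and $Y_e$ be uniformly r.e. Suppose that for each $e$ there is an infinite $X_e\subseteq C_e$ such that $X_e\subseteq^*Y_e$, and $X_{e,t}=^*X_e$ for all but finitely many $t$. Put $\mathcal L=\{L:(\exists e)[L=^*X_e]\}$. Then:*

(a) *$\mathcal L\in\mathbf{TxtBc}^*$.*

(b) *If $\mathcal L$ has an $A$-r.e. store, then $\{e:X_e=^*Y_e\}$ is r.e. in $A\oplus\emptyset''$.*

Proof. (a) On input $\sigma$, output a grammar for $X_{e,|\sigma|}$ if $\max(\mathrm{content}(\sigma))\in C_e$. Output $0$ if there is no such $e$. On a text for $L=^*X_e$, the largest datum tends to infinity, so from some point on it lies in $C_e$. Hence almost all conjectures generate finite variants of $L$.

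(b) Let $G$ be an $A$-r.e. store with selector $\mathbf S$. We show that
$$X_e=^*Y_e\iff(\exists g\in G)[W_g=^*Y_e].$$
This suffices, because the right side is r.e. in $A\oplus\emptyset''$. The forward implication holds because $\mathbf S$ identifies $X_e$.

Conversely, let $g\in G$ and $W_g=^*Y_e$. Since $\mathbf S$ identifies $W_g$, Lemma 1 gives a sequence $\sigma$ for $W_g$. The language
$$L=\mathrm{content}(\sigma)\cup(X_e\cap W_g)$$
is contained in $W_g$. It is a finite variant of $X_e$, so it belongs to $\mathcal L$. On a text for $L$ that begins with $\sigma$, almost all conjectures generate finite variants of both $L$ and $W_g$. Thus $X_e=^*Y_e$. ∎ (Lemma 2)

The following theorem is obtained by taking the accepting computations of deterministic Turing machines and coding them in binary.

**Theorem 2** [Har67; HU79, Section 8.6] *There is a uniformly recursive family of sets $U_p\subseteq\{\mathtt 0,\mathtt 1\}^*$, each with context-free complement, such that $U_p$ is infinite iff $W_p$ is infinite.*

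**Proposition 1** *There is a class $\mathcal L_3\subseteq\mathcal{CF}$ in $\mathbf{TxtBc}^*$ such that, for every $A$, if $\mathcal L_3$ has an $A$-r.e. store then $\emptyset'''\le_TA\oplus\emptyset''$.*

Proof. Choose a recursive $p$ such that $e\in\emptyset'''$ iff $W_{p(e,m)}$ is infinite for some $m$. Define disjoint *rows* in $C_e$ by
$$R_{e,m}=\mathtt 0^e\mathtt 1\mathtt 0^m\mathtt 1\,U_{p(e,m)}.$$
Let $Y_e=C_e$ and
$$X_{e,t}=C_e-\bigcup_{m\le t}\{y\in R_{e,m}:\text{no }R_{e,m'}\text{ with }m'<m\text{ has an element greater than }y\}.$$
The set removed is uniformly $\Pi_1$, so the sets $X_{e,t}$ are uniformly r.e.

*Case 1: $e\notin\emptyset'''$.* All rows are finite, so $X_{e,t}=^*C_e$ for all $t$. Put $X_e=C_e$.

*Case 2: $e\in\emptyset'''$.* Let $m$ be least with $R_{e,m}$ infinite, and let $t\ge m$. The earlier rows are finite, almost all of row $m$ is removed, and nothing is removed from later rows. Thus $X_{e,t}=^*X_e$, where $X_e=C_e-R_{e,m}$. This language is infinite and context-free, and $X_e\ne^*Y_e$.

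Let $\mathcal L_3$ be the class given by Lemma 2. Finite variants of context-free languages are context-free, so $\mathcal L_3\subseteq\mathcal{CF}$. If it has an $A$-r.e. store, the complement of $\emptyset'''$ is r.e. in $A\oplus\emptyset''$. The set $\emptyset'''$ itself is r.e. in $\emptyset''$, and the conclusion follows. ∎ (Proposition 1)

To gain a further jump, we use the universality of almost inclusion.

**Theorem 3** [IMNN14] *For every reflexive and transitive $\Sigma_3$ relation $\preceq$ on $N$, there is a recursive $g$ such that, for all $x$ and $y$, $x\preceq y$ iff $W_{g(x)}\subseteq^*W_{g(y)}$.*

**Proposition 2** *There is a class $\mathcal L_4\in\mathbf{TxtBc}^*$ such that, for every $A$, if $\mathcal L_4$ has an $A$-r.e. store then $\emptyset^{(4)}\le_TA\oplus\emptyset''$.*

Proof. The complement of $\emptyset^{(4)}$ is $\Pi_2$ relative to $\emptyset''$. So there is a predicate $Q\le_T\emptyset''$ such that $e\notin\emptyset^{(4)}$ iff $Q(e,s)$ holds for infinitely many $s$. We may assume that $Q(e,0)$ always holds.

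Let $\mathrm{More}(e,t)$ mean $(\exists s\ge t)\,Q(e,s)$. Define
$$\langle e,t\rangle\preceq\langle e',t'\rangle\iff e=e'\ \wedge\ [\mathrm{More}(e,t)\Rightarrow\mathrm{More}(e,t')].$$
This relation is reflexive and transitive. It is also $\Sigma_3$, because the implication in brackets is equivalent to
$$\mathrm{More}(e,t')\ \vee\ (\forall s:t\le s<t')\,\neg Q(e,s),$$
which is r.e. in $\emptyset''$. Take $g$ from Theorem 3, and put
$$X_{e,t}=\mathtt 0^e\mathtt{10}\{\mathtt 0,\mathtt 1\}^*\ \cup\ \mathtt 0^e\mathtt{11}\,W_{g(\langle e,t\rangle)},\qquad Y_e=X_{e,0}.$$
Since $\mathrm{More}(e,0)$ holds, $X_{e,t}\subseteq^*Y_e$ for all $t$. Moreover, $X_{e,t}=^*X_{e,t'}$ iff $\mathrm{More}(e,t)$ and $\mathrm{More}(e,t')$ have the same truth value.

For each $e$, this truth value is constant from some $t_e$ on. Put $X_e=X_{e,t_e}$. Then $X_e=^*Y_e$ iff $e\notin\emptyset^{(4)}$.

Let $\mathcal L_4$ be the class given by Lemma 2, and suppose it has an $A$-r.e. store. Then the complement of $\emptyset^{(4)}$, and hence every $\Pi_4$ set, is r.e. in $A\oplus\emptyset''$. Applying this to $\emptyset'''$ and its complement gives $\emptyset'''\le_TA\oplus\emptyset''$. Hence $\emptyset^{(4)}$ is also r.e. in $A\oplus\emptyset''$, and so it is recursive in $A\oplus\emptyset''$. ∎ (Proposition 2)

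### 3.2 Upper Bounds

We first extract from a machine a family of intervals of sets, which we call brackets. We then turn the brackets into a store.

**Definition 6** Let $(D_i,H_i)_{i\in N}$ be a sequence in which each $D_i$ is finite and each $H_i$ is r.e. An index $i$ is *live* if $H_i$ is infinite, and *dead* otherwise. It *holds* a set $Z$ if $D_i\subseteq Z\subseteq H_i$. The sequence is a *bracket system* for $\mathcal L$ if:

(B1) every infinite $L\in\mathcal L$ equals $H_i$ for some $i$ with $D_i\subseteq H_i$;

(B2) no live index holds a finite member of $\mathcal L$;

(B3) if live indices $i$ and $j$ hold a common set, then $H_i=^*H_j$.

The system is *$A$-recursive* if $A$ computes, from $i$, a canonical index for $D_i$ and a grammar for $H_i$.

The sets $D_i$ play the role of Angluin's tell-tales [Ang80]. Condition (B3) is an analogue, modulo finite sets, of the non-clashing condition in machine teaching [KSZ19].

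**Lemma 3** *Let $\mathcal L\subseteq\mathcal U$ be in $\mathbf{TxtBc}^*$, and assume one of the following settings.*

(I) *$\mathcal U=\mathcal E$ and $k=4$.*

(II) *$\mathcal U=\mathcal{REC}$ and $k=3$.*

(III) *$\mathcal U=\mathcal{REG}$ and $k=2$.*

(IV) *$\mathcal U=\mathcal E$, $k=2$, and $\mathcal L$ is in $\mathbf{TxtFex}^*_*$ or in $\mathbf{TxtBc}^a$ for some $a\in N$.*

*If $\emptyset^{(k)}\le_TA\oplus\emptyset''$, then $\mathcal L$ has an $A$-recursive bracket system with $H_i\in\mathcal U$ for every live $i$.*

Proof. Fix a machine $\mathbf M$ that $\mathbf{TxtBc}^*$-identifies $\mathcal L$. In (IV), choose it to meet the stronger criterion. Say that $\sigma$ *secures* $L$ if $L\in\mathcal U$, $\sigma$ is over $L$, and the condition for the setting holds. In these conditions $\tau$ ranges over the extensions of $\sigma$ over $L$.

(I) For all $\tau$, $L\subseteq^*W_{\mathbf M(\tau)}$.

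(II) For all $\tau$, $W_{\mathbf M(\tau)}$ meets every infinite r.e. subset of $L$.

(III) For all $\tau$, $W_{\mathbf M(\tau)}$ meets every infinite regular subset of $L$.

(IV) There is a $c$ such that, for all $\tau$, $L-W_{\mathbf M(\tau)}$ has at most $c$ elements.

**Claim 1** (a) *Every $L\in\mathcal L$ is secured by some $\sigma$.*

(b) *If $\sigma$ secures $L$, $\tau\supseteq\sigma$ is over $L$, and $W_{\mathbf M(\tau)}\in\mathcal U$, then $L\subseteq^*W_{\mathbf M(\tau)}$.*

(c) *The relation '$\sigma$ secures $W_j$' is r.e. in $\emptyset^{(k)}$.*

Proof. Part (a) follows from Lemma 1.

Part (b) is immediate in (I) and (IV). The set $L-W_{\mathbf M(\tau)}$ is r.e. in (II) and regular in (III). It is a subset of $L$ that $W_{\mathbf M(\tau)}$ does not meet, so it is finite.

For (c), we count quantifiers.

- Condition (I) is $\Pi_4$.
- Condition (II) says that for all $\tau\supseteq\sigma$ and all $y$, if $\tau$ is over $W_j$ and $W_y$ is an infinite subset of $W_j$, then $W_y\cap W_{\mathbf M(\tau)}\ne\emptyset$. This is $\Pi_3$, and '$W_j$ is recursive' is $\Sigma_3$.
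- In (III), quantify existentially over a finite automaton accepting $W_j$. That it accepts $W_j$ is $\Pi_2$. Given the automaton, condition (III) is $\Pi_2$, since inclusion and infiniteness are decidable for finite automata. The whole relation is therefore $\Sigma_3$.
- In (IV), the bound $c$ says that among any $c+1$ distinct members of $W_j$, one belongs to $W_{\mathbf M(\tau)}$. This is $\Pi_2$, so the relation is $\Sigma_3$. ∎ (Claim 1)

Let $P$ be the set of triples $(n,D,j)$ such that $j\le n$, $W_j$ is infinite, $D$ is a finite subset of $W_j$, and:

(i) some $\sigma\le n$ over $D$ secures $W_j$;

(ii) every $\rho\le n$ over $W_j$ has an extension $\tau$ over $D$ with $W_{\mathbf M(\tau)}=^*W_j$;

(iii) for every $y\le n$, if $D\subseteq W_y$ then $W_j\subseteq W_y$.

All the requirements other than (i) are $\Sigma_3$. By Claim 1(c), $P$ is r.e. in $\emptyset^{(k)}$, and hence in $A\oplus\emptyset''$.

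**Claim 2** *The pairs $(D,W_j)$ with $(n,D,j)\in P$ satisfy (B1)–(B3).*

Proof. For (B1), let $W_j\in\mathcal L$ be infinite. Choose $\sigma$ securing it, and choose $n\ge j$ with $\sigma\le n$. Every $\rho$ over $W_j$ begins a text for $W_j$, so it has an extension $\tau$ over $W_j$ with $W_{\mathbf M(\tau)}=^*W_j$. Therefore every sufficiently large finite initial part $D$ of $W_j$ satisfies (i)–(iii).

For (B2), suppose $(n,D,j)\in P$ and $D\subseteq L\subseteq W_j$, with $L\in\mathcal L$ finite. The $\sigma$ in (i) is over $L$, so it has an extension $\tau$ over $L$ with $W_{\mathbf M(\tau)}$ finite. Claim 1(b) makes $W_j$ finite, a contradiction.

For (B3), let $(n,D,j)$ and $(n',D',j')$ be in $P$, with $n\le n'$. If the two pairs hold a common set, then $D\subseteq W_{j'}$ and $D'\subseteq W_j$. Condition (iii) for the second triple gives $W_{j'}\subseteq W_j$.

Now take $\sigma$ from (i) for the first triple. It is over $W_{j'}$. By (ii) for the second triple, it has an extension $\tau$ over $D'\subseteq W_j$ with $W_{\mathbf M(\tau)}=^*W_{j'}$. Since $W_{j'}\in\mathcal U$ and $\mathcal U$ is closed under finite variants, Claim 1(b) gives $W_j\subseteq^*W_{j'}$. ∎ (Claim 2)

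It remains to remove the oracle $\emptyset''$. We use the familiar device of letting a wrong $\Pi_2$ guess produce a finite set.

Fix a procedure that accepts exactly the members of $P$ with oracle $A\oplus\emptyset''$. For a finite binary string $\alpha$, consider the statement that the procedure accepts $p$ with $\alpha$ in place of $A$, without querying $\alpha$ beyond its length. This statement is $\Sigma_3$. Write it as '$W_{q(p,\alpha,u)}$ is infinite for some $u$', with $q$ recursive.

Let $i$ code $(p,m,u)$, where $p=(n,D,j)$, and let $\alpha$ consist of the first $m$ bits of $A$. Put
$$D_i=D,\qquad H_i=\{x\in W_j:W_{q(p,\alpha,u)}\text{ has an element greater than }x\}.$$
This sequence is $A$-recursive. Its live pairs are exactly the pairs of Claim 2. ∎ (Lemma 3)

We cannot simply store the sets $H_i$. The finite ones might include arbitrarily large initial parts of an infinite target language, and no learner identifies all of these together with the target. We therefore let a finite set keep growing inside the brackets that hold it.

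Fix an $A$-recursive bracket system for $\mathcal L$, and let $H_{j,s}$ be the part of $H_j$ enumerated in $s$ steps. For $n,t\in N$ and finite $F$, define $Z(n,F,t)=\bigcup_sZ_s$ as follows.

Begin $Z(n,F,t)$:

1. Let $Z_0=F$.
2. At step $s$, let $j=s\bmod(n+1)$. If $D_j\subseteq Z_s\subseteq H_{j,s}$, let $Z_{s+1}=Z_s\cup\{x\in H_{j,s}:x>t\}$. Otherwise let $Z_{s+1}=Z_s$.

End $Z(n,F,t)$

We say that $j$ *acts* at step $s$ if $j=s\bmod(n+1)$ and $Z_{s+1}\ne Z_s$. In that case $j$ holds both $Z_s$ and $Z_{s+1}$. The procedure uses only $n+1$ brackets, so $A$ computes an ordinary grammar $z(n,F,t)$ for $Z(n,F,t)$.

Call $(n,F,t)$ *admissible* if $F\subseteq[0,n]$ or some $j\le n$ holds $F$. Admissibility is $A$-r.e. Put
$$E_n=[0,n]\cup\bigcup\{H_j:j\le n,\ j\text{ dead}\},$$
$$\mathcal K=\{L:\text{some live }i\text{ holds }L\text{ and }L=^*H_i\}.$$
The sets $E_n$ are finite, and $E_n\subseteq E_{n+1}$.

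**Lemma 4** *In parts (a)–(c), let $(n,F,t)$ be admissible and let $Z=Z(n,F,t)$.*

(a) *If $Z$ is infinite, then some live $j$ acts infinitely often, holds $Z$, and satisfies $H_j-[0,t]\subseteq Z$. In particular, $Z\in\mathcal K$.*

(b) *If $Z$ is finite, then no live $j\le n$ holds $Z$, and $Z\subseteq E_n$.*

(c) *If a live $i\le n$ holds $F$ and $t\ge\max(E_n)$, then $Z=^*H_i$, and $H_j=^*H_i$ for every $j$ that acts.*

(d) *Every $L\in\mathcal L$ equals $Z(n,F,t)$ for some admissible triple.*

Proof. (a) Some $j\le n$ acts at infinitely many steps $s$. At each of them, $D_j\subseteq Z_s\subseteq H_j$ and $H_{j,s}-[0,t]\subseteq Z$. Letting $s$ grow gives the statement.

(b) We have $Z_s=Z$ for large $s$. A live $j\le n$ that held $Z$ would eventually pass the test in step 2 and add new elements. So there is none.

If $Z\ne F$, the last index to act holds $Z$. If $Z=F$, then by admissibility either $Z\subseteq[0,n]$ or some $j\le n$ holds $Z$. Any $j\le n$ holding $Z$ is dead, so in every case $Z\subseteq E_n$.

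(c) By the choice of $t$, no dead index acts. We show by induction that each $Z_s$ is held by a live $j\le n$ with $H_j=^*H_i$. For $s=0$ take $j=i$. If $j'$ acts at step $s$, then it is live and holds $Z_s$, so $H_{j'}=^*H_i$ by (B3). It also holds $Z_{s+1}$, which completes the induction.

By (b), $Z$ is infinite. By (a), $Z=^*H_i$.

(d) If $L$ is finite, take $n=\max(L)$, $F=L$ and $t=\max(E_n)$. Dead indices cannot act, and by (B2) neither can live ones. So $Z=L$.

If $L$ is infinite, take $i$ as in (B1). Choose $t$ so large that $D_i\cup E_i\subseteq[0,t]$, and that each $H_j$ with $j\le i$ and $H_j=^*L$ agrees with $L$ above $t$. Let $Z=Z(i,L\cap[0,t],t)$. The triple is admissible, because $i$ holds $L\cap[0,t]$. By (c), $Z$ is infinite and only members of $L$ are added. By (a), all members of $L$ above $t$ are added. ∎ (Lemma 4)

**Lemma 5** *If $\mathcal L$ has an $A$-recursive bracket system, then it has an exact $A$-r.e. store. The store has a selector recursive in $A\oplus\emptyset'$ that $\mathbf{TxtEx}^*$-identifies every stored language.*

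Proof. Let $G$ consist of a fixed grammar $g_0$ for $\emptyset$ and the grammars $z(n,F,t)$ for all admissible triples. This set is $A$-r.e. By Lemma 4(d), it has a grammar for each member of $\mathcal L$.

Put
$$E_{i,s}=[0,i]\cup\bigcup\{H_j:j\le i,\ H_j\subseteq[0,s]\}.$$
For each $i$ we have $E_{i,s}=E_i$ for all large $s$. The oracle $A\oplus\emptyset'$ computes $E_{i,s}$ and decides whether $i$ holds a given finite set.

Begin $\mathbf S(\sigma)$:

1. Let $F=\mathrm{content}(\sigma)$ and $s=|\sigma|$. Say that $i$ *qualifies* if $i$ holds $F$ and $F\not\subseteq E_{i,s}$.
2. If some $i$ qualifies, output $z(i,D_i,\max(E_{i,s}))$ for the least such $i$. Otherwise output $g_0$.

End $\mathbf S(\sigma)$

Only indices $i<\max(F)$ can qualify, so $\mathbf S$ is total and recursive in $A\oplus\emptyset'$. An index that qualifies holds $D_i$, so every output lies in $G$. Each dead index stops qualifying once $s$ is large.

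*Case 1: $L$ is an infinite stored language.* By Lemma 4(a), $L\in\mathcal K$. Let $i$ be the least live index holding $L$. Then $H_i=^*L$ by (B3). On any text for $L$, the index $i$ qualifies from some point on. Each smaller index is dead or fails to hold $L$, so it qualifies only finitely often. Thus $\mathbf S$ converges to $z(i,D_i,\max(E_i))$. By Lemma 4(c), this grammar generates a finite variant of $L$.

*Case 2: $L$ is a finite stored language.* If $L=\emptyset$, no index qualifies. Otherwise $L=Z(n,F,t)$ for an admissible triple. Late enough on a text for $L$, an index $i$ that qualifies must be live, hold $L$, and satisfy $L\not\subseteq E_i$. But Lemma 4(b) then gives $i>n$ and $L\subseteq E_n\subseteq E_i$, a contradiction. So $\mathbf S$ converges to $g_0$, and $\emptyset=^*L$. ∎ (Lemma 5)

### 3.3 The Exact Cost

We can now prove the main theorem.

**Theorem 4** *Let either $k=3$ and $\mathcal{CF}\subseteq\mathcal U\subseteq\mathcal{REC}$, or $k=4$ and $\mathcal U=\mathcal E$. For every $A\subseteq N$, the following are equivalent.*

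(a) *$\emptyset^{(k)}\le_TA\oplus\emptyset''$.*

(b) *Every $\mathcal L\subseteq\mathcal U$ in $\mathbf{TxtBc}^*$ has an exact $A$-r.e. store, with a selector recursive in $A\oplus\emptyset'$ that $\mathbf{TxtEx}^*$-identifies every stored language.*

(c) *Every $\mathcal L\subseteq\mathcal U$ in $\mathbf{TxtBc}^*$ has an $A$-r.e. store.*

(d) *The single class $\mathcal L_k$ has an $A$-r.e. store.*

*If $\emptyset'\le_TA$, they are also equivalent to:*

(e) *Every $\mathcal L\subseteq\mathcal U$ in $\mathbf{TxtBc}^*$ is $\mathbf{TxtBc}^*$-identified by an $A$-recursive $\mathbf{TxtBc}^*$-prudent learner.*

*For every $A$, (e) implies (a).*

Proof. Lemma 3, in setting (II) or (I), and Lemma 5 show that (a) implies (b). The implications from (b) to (c) and from (c) to (d) are immediate. Propositions 1 and 2 show that (d) implies (a).

Taking ranges shows that (e) implies (c) for every $A$. If $\emptyset'\le_TA$, the selector in (b) is $A$-recursive, which gives (e). ∎ (Theorem 4)

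In particular, (e) holds for $A=\emptyset^{(n)}$ iff $n\ge k$. This gives the last two rows of the table in Section 1.

Condition (a) is weaker than computing $\emptyset^{(k)}$. Friedberg's jump inversion theorem, relativized to $\emptyset'$ (see [Soa87]), gives an $A\ge_T\emptyset'$ with $A'\equiv_TA\oplus\emptyset''\equiv_T\emptyset^{(4)}$. This oracle does not compute $\emptyset''$, yet it provides prudent learners for all of $\mathbf{TxtBc}^*$. The oracle $\emptyset'''$ has the same jump and does not provide them.

For prudent vacillatory learners, the characterization needs no assumption on the oracle.

**Corollary 1** *Let $\mathbf I$ be $\mathbf{TxtEx}^*$ or $\mathbf{TxtFex}^*_*$. Every class in $\mathbf{TxtBc}^*$ is $\mathbf I$-identified by an $A$-recursive $\mathbf I$-prudent learner if and only if $\emptyset'\le_TA$ and $\emptyset^{(4)}\le_TA\oplus\emptyset''$.*

Proof. By Theorem 4, only the necessity of $\emptyset'\le_TA$ remains. We use a variant of a standard example [OW82]. Let
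$$L_x=\{\langle y,u\rangle:y\in\emptyset'\cup\{x\},\ u\in N\},$$
and let $L$ be the common value of $L_x$ for $x\in\emptyset'$. The class of all $L_x$ is in $\mathbf{TxtBc}^0$: conjecture the set of pairs whose first coordinate lies in $\emptyset'$ or has appeared as a first coordinate in the data.

Suppose an $A$-recursive $\mathbf S$ $\mathbf{TxtFex}^*_*$-identifies this class. Apply Lemma 1 to $L$, obtaining $\sigma$ and a finite set $P$ of values, all grammars for finite variants of $L$. Then $x\notin\emptyset'$ iff $\mathbf S(\tau)\notin P$ for some $\tau\supseteq\sigma$ over $L_x$. So the complement of $\emptyset'$ is $A$-r.e. ∎ (Corollary 1)

The lower bounds need both an unbounded number of anomalies and infinitely many grammars.

**Corollary 2** *Every class in $\mathbf{TxtFex}^*_*$, or in $\mathbf{TxtBc}^a$ with $a\in N$, has an exact r.e. store. The store has a $\emptyset'$-recursive selector that $\mathbf{TxtEx}^*$-identifies every stored language.*

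Proof. Apply Lemma 3, in setting (IV), and Lemma 5 with $A=\emptyset$. ∎ (Corollary 2)

For regular languages, the oracle can be removed from the selector as well.

**Theorem 5** *Every $\mathcal L\subseteq\mathcal{REG}$ in $\mathbf{TxtBc}^*$ is $\mathbf{TxtBc}^*$-identified by a $\mathbf{TxtBc}^*$-prudent machine, all of whose conjectures generate regular languages.*

Proof. We first strengthen the bracket system.

**Claim 3** *$\mathcal L$ has a recursive bracket system in which $H_j$ is regular for every live $j$, and:*

(B4) *for each regular $L$, all but finitely many $j$ satisfy $D_j\subseteq L\Rightarrow H_j\subseteq L$.*

Proof. Take a recursive system $(D'_i,H'_i)$ from Lemma 3, in setting (III). Let $R_0,R_1,\dots$ list the regular languages by finite automata. The statement '$H'_i$ is infinite and equals $R_r$' is $\Pi_2$. Write it as '$W_{q(i,r)}$ is infinite'. For $j=\langle i,r\rangle$, put
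$$H_j=\{x\in R_r:W_{q(i,r)}\text{ has an element greater than }x\},$$
$$D_j=D'_i\cup\{\min(R_r-R_m):m\le j,\ R_r\not\subseteq R_m\}.$$
Both are obtained effectively.

If $j$ is live, then $H_j=H'_i=R_r$, and $i$ holds every set that $j$ holds. So (B2) and (B3) carry over. Condition (B1) carries over because every infinite $H'_i$ equals some $R_r$, and the elements added to $D'_i$ lie in $R_r$. Finally, if $j\ge m$ and $D_j\subseteq R_m$, then $H_j\subseteq R_r\subseteq R_m$. ∎ (Claim 3)

Define $Z$, $E_n$ and $\mathcal K$ from this system. Write $Z(F,t)$ for $Z(\max(F),F,t)$. This triple is always admissible.

Begin $\mathbf M'(\sigma)$:

1. Let $F=\mathrm{content}(\sigma)$ and $t=|\sigma|$. If $F=\emptyset$, output a grammar for $\emptyset$ and stop.
2. Call $(F',t')$ a *rival* if $\emptyset\ne F'\subseteq F$, $t'<\max(F)$, and the procedure for $Z(F',t')$ has produced exactly $F$ after $t$ steps.
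3. Output a grammar that waits until, for each rival, $Z(F',t')$ has produced an element outside $F$, and then enumerates $Z(F,t)$.

End $\mathbf M'(\sigma)$

There are finitely many rivals and they can be found effectively, so $\mathbf M'$ is a machine. Each conjecture generates $\emptyset$ or some $Z(F,t)$. By Lemma 4(a), it generates a finite set or a member of $\mathcal K$, and hence a regular language. The infinite members of $\mathcal L$ lie in $\mathcal K$ by (B1). The next two claims therefore complete the proof.

**Claim 4** *$\mathbf M'$ $\mathbf{TxtBc}^*$-identifies every $L\in\mathcal K$.*

Proof. Let $i$ be a live index that holds $L$, with $H_i=^*L$. Since $L$ is regular, (B4) gives an $m\ge i$ such that $D_j\subseteq L$ implies $H_j\subseteq L$ for all $j>m$. Choose $t_0\ge\max(E_m)$ such that each $H_j$ with $j\le m$ and $H_j=^*L$ agrees with $L$ above $t_0$.

On a text for $L$, from some point on we have $t\ge t_0$, $D_i\subseteq F$ and $F\not\subseteq E_i$. Consider such an input. Then $i$ holds $F$, and $i<\max(F)$.

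The set $F$ is not of the form $Z(F',t')$. If it were, Lemma 4(b) would give $\max(F')<i$ and $F\subseteq E_{\max(F')}\subseteq E_i$. So every rival grows beyond $F$, and the conjecture generates $Z=Z(F,t)$.

We show by induction that $Z_s\subseteq L$. This holds for $Z_0=F$. Suppose it holds for $s$, and let $j$ act at step $s$.

- If $j>m$, then $D_j\subseteq Z_s\subseteq L$, so $H_j\subseteq L$.
- If $j\le m$, then $j$ is live, because it adds an element above $t_0$. Both $i$ and $j$ hold $Z_s$, so $H_j=^*L$ by (B3). The elements added exceed $t_0$, and therefore lie in $L$.

Thus $i$ holds $Z$. By Lemma 4(b), $Z$ is infinite. By Lemma 4(a), some live $j$ holds $Z$ and has $H_j=^*Z$. Now (B3) gives $Z=^*H_i=^*L$. ∎ (Claim 4)

**Claim 5** *$\mathbf M'$ $\mathbf{TxtBc}^*$-identifies every finite $L$ that belongs to $\mathcal L$ or is conjectured by $\mathbf M'$.*

Proof. This is clear for $L=\emptyset$. Otherwise, consider long initial segments of a text for $L$, so that $F=L$.

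Suppose first that $L=Z(F',t')$ with $\emptyset\ne F'\ne L$. An element above $t'$ was added, so $t'<\max(L)$. For large $t$, the pair $(F',t')$ is a rival that never grows beyond $L$. The conjecture then generates $\emptyset$.

In the remaining cases, $L\in\mathcal L$ or $L=Z(L,t')$ for some $t'$. By (B2) or Lemma 4(b), no live $j\le\max(L)$ holds $L$. Hence $Z(L,t)=L$ for all $t\ge\max(E_{\max(L)})$, and the conjecture generates $L$ or $\emptyset$.

In every case, almost all conjectures generate finite variants of $L$. ∎ (Claim 5)

∎ (Theorem 5)

## 4 Conclusion

The prudence theorems for error-free identification extend to **TxtBc**$^*$ on classes of regular languages, and fail on classes of context-free languages. In the worst case, restoring prudence takes exactly three jumps from the context-free languages through the recursive languages, and exactly four for the r.e. languages.

For stores, Theorem 4 characterizes all the oracles that suffice. For $A$-recursive **TxtBc**$^*$-prudent learners, its condition is necessary for every $A$, but we have proved it sufficient only when $A$ computes $\emptyset'$. We do not know which other oracles suffice.
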